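\documentclass[a4paper,11pt]{article}
\usepackage[top=25truemm,bottom=25truemm,left=20truemm,right=20truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Undecidability of the Capacity of Robust and Byzantine\\ Private Information Retrieval under Arbitrary Collusion Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information retrieval (PIR), a user downloads one of $M$ replicated messages without revealing which one.
The capacity is known when a given number of servers are unresponsive or Byzantine and any $T$ servers may collude.
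It is also known when the colluding sets are arbitrary and no server fails.
In both cases it is computable, and linear schemes achieve it.
This paper treats one-round, zero-error PIR in which the colluding sets are arbitrary and the failures obey the usual threshold.
For every $M\ge2$, we turn any matroid into an instance whose capacity meets an explicit rational bound if and only if the matroid is almost entropic.
The linear capacity meets the bound if and only if the matroid is almost multilinear.
Here the number of failures depends on the matroid.
With known results on matroids, it follows that no algorithm decides whether a given rate is achievable, and that linear schemes over all finite fields can stay bounded away from the capacity.
For two messages, a second construction gives both conclusions for every fixed number $U\ge2$ of unresponsive servers, and already for a single Byzantine server.
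\end{abstract}

\section{Introduction}\label{sec:intro}
A user who reads from a remote database may wish to hide what is being read.
Private information retrieval (PIR) \cite{CGKS} provides this protection in the information-theoretic sense by spreading the request over several servers.
The rate of a scheme is the message length divided by the download, and the supremum of the rate is the capacity \cite{SJ1}.

Servers can be adversarial in three ways: they can pool their queries, stay silent, or respond falsely.
When each behavior is limited by a threshold, the capacity is known and linear schemes achieve it \cite{SJ2,BU}.
Miki and Matsushima \cite{MM} studied such schemes through rank conditions on their query matrices, with the aim of verifying and constructing optimal schemes systematically.

Which servers can pool their queries depends on who operates them, so it is natural to list the colluding sets explicitly \cite{Taj}.
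Yao, Liu and Kang \cite{YLK} solved this model when all servers respond correctly.
The capacity is obtained from a linear program, and linear schemes are again optimal.
One may therefore expect a formula, and a systematic linear construction, when a few servers are also allowed to fail.

This paper shows that neither exists.
The results concern one-round, zero-error schemes, and upload is not counted.
\begin{enumerate}
\item For every $M\ge2$ and every matroid, we construct a robust and a Byzantine instance together with a rational upper bound on the capacity.
The capacity equals the bound if and only if the matroid is almost entropic.
The linear capacity equals the bound if and only if the matroid is almost multilinear (Theorem \ref{thm:all}).
The number of failures depends on the matroid.
\item For $M=2$, the number of failures can be fixed at any $U\ge2$ unresponsive servers or any $B\ge1$ Byzantine servers (Theorem \ref{thm:two}).
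The linear equivalence remains valid.
For unrestricted schemes we obtain a necessary condition and a separate sufficient condition.
\item In both settings, comparing the capacity with a given rational number is undecidable, the linear capacity can depend on the characteristic of the field, and nonlinear schemes can be strictly better than all linear ones (Corollaries \ref{cor:lin} and \ref{cor:und}).
\end{enumerate}
Thus one Byzantine server turns the linear program of \cite{YLK} into an undecidable problem.

Two features of the model shape the proofs.
First, every sufficiently large set of servers must allow decoding, so the matroid has to be carried by the privacy constraints alone.
Second, a scheme may distribute the download among the servers as it likes, so the collusion pattern must also force the intended distribution.

Sections \ref{sec:not} and \ref{sec:prob} fix the notation and the model.
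Section \ref{sec:rel} reviews earlier work and states the results that we quote.
Section \ref{sec:cond} derives the conditions for meeting the bounds.
Section \ref{sec:conf} applies them to particular matroids, and Section \ref{sec:concl} concludes.

\section{Notation}\label{sec:not}
We write $[i:j]=\{i,\dots,j\}$ and $x^+=\max\{x,0\}$.
For a set $A$, the complement is $\bar A$, and $A+e$ and $A-e$ denote adding and removing one element.
For numbers $d_j$, we put $d(A)=\sum_{j\in A}d_j$.
Logarithms have base $2$.

A code $\cC$ is a subset of a finite product of finite alphabets, and $\cC_A$ is its projection onto the coordinates in $A$.
In a linear code, the alphabets are vector spaces of arbitrary finite dimensions, and $\cC^Z$ is the subcode that vanishes outside $Z$.

For a finite ground set, $\Gamma$ is the closure of the set of entropy functions $A\mapsto H(Y_A)$ of finitely valued random variables.
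For a prime power $q$, $\Lambda_q$ is the closure of the set of functions $A\mapsto\lambda^{-1}\dim\cC_A$, where $\cC$ is an $\mathbb F_q$-linear code and $\lambda>0$.
Both are convex cones of monotone submodular functions \cite{Yeung}.
For a nonempty set $\cQ$ of prime powers, $\Lambda_\cQ$ is the closure of $\bigcup_{q\in\cQ}\Lambda_q$.
We write $\Lambda$ when $\cQ$ contains all prime powers.
Then $\Lambda_\cQ\subset\Lambda\subset\Gamma$.
Throughout, $\cK$ stands for $\Gamma$ or for one of the sets $\Lambda_\cQ$.

Matroid terminology follows \cite{Oxley}.
A matroid $\cM=(E,r)$ is always assumed to have positive rank.
It is \emph{almost entropic} if $r\in\Gamma$ and \emph{almost multilinear} if $r\in\Lambda$.
A cocircuit is the complement of a hyperplane.
Two distinct elements lie in the same connected component exactly when some cocircuit contains both.

\section{Problem Statement}\label{sec:prob}
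There are $N=S+\mu$ servers.
Each stores $M\ge2$ independent uniform messages $W_1,\dots,W_M$, each of entropy $L$.
To retrieve $W_m$, the user sends to server $j$ a query $Q_j^{(m)}$.
The query is a function of $m$ and of a private random factor $F$, which is independent of the messages.
The response $X_j^{(m)}$ is a function of the query and the messages, written in a prefix-free code that may depend on the query.
A scheme is \emph{linear over} $\mathbb F_q$ if the messages are vectors over $\mathbb F_q$, each query is a matrix, and the response is the product of this matrix with the stacked messages.

A \emph{collusion pattern} $\cP$ is a family of sets of at most $S-1$ servers.
All singletons belong to $\cP$, and we omit them when we describe a pattern.
We require
\begin{align}
&[\text{Privacy}] && \text{the distribution of $Q_\cT^{(m)}$ does not depend on $m$, for all $\cT\in\cP$},\label{priv}\\
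&[\text{Correctness}] && H(W_m\mid X_\kappa^{(m)},F)=0\quad\text{for all $m$ and all $\kappa\subset[1:N]$ with $|\kappa|=S$}.\label{corr}
\end{align}

In \emph{robust} PIR, any $U=\mu$ servers may be unresponsive.
The download is the largest expected total length of $S$ responses.

In \emph{Byzantine} PIR, any $B$ responses may be replaced arbitrarily, and $\mu=2B$.
The download is the expected total length of the $N$ prescribed responses.
Zero-error decoding is equivalent to \eqref{corr}, because two response vectors can be corrupted into the same word exactly when they agree in at least $N-2B$ positions.

The rate is $L$ divided by the download.
The \emph{capacity} $C_\Gamma$ is the supremum of the rate over all schemes and message lengths.
The supremum over schemes that are linear over some $\mathbb F_q$ with $q\in\cQ$ is $C_{\Lambda_\cQ}$, and $C_\Lambda$ is the \emph{linear capacity}.
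To treat both scenarios together, put
\[
\gamma=1\ \text{ for robust PIR},\qquad \gamma=S/N\ \text{ for Byzantine PIR}.
\]
The schemes constructed below have fixed-length responses, so a Byzantine server cannot inflate their download.

\section{Related Work}\label{sec:rel}
\subsection{Threshold Collusion}
If $\cP$ consists of the sets of at most $T$ servers, the capacity is
$\gamma\bigl(1+T/S+\dots+(T/S)^{M-1}\bigr)^{-1}$ \cite{SJ2,BU}.
The schemes encode each undesired message in a code of smaller dimension than that of the desired message, in such a way that colluding servers cannot distinguish the two.
Lemma \ref{lem:suf} uses the same principle, and Lemma \ref{lem:nec} uses the entropy induction of \cite{SJ1,SJ2}.
As in \cite{MM}, we obtain rank conditions by asking when every step of a converse is an equality.

\subsection{Arbitrary Collusion}
For $\mu=0$, the capacity is $\bigl(1+1/S^*+\dots+1/(S^*)^{M-1}\bigr)^{-1}$, where $S^*$ is the maximum of $y([1:N])$ subject to $y\ge0$ and $y(\cT)\le1$ for all $\cT\in\cP$ \cite{YLK}.
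Song and Hayashi \cite{SH} related symmetric PIR to secret sharing when both the colluding sets and the responding sets are arbitrary.
In our model the responding sets form a threshold family, and the database need not be hidden from the user.

\subsection{Matroid Representations}
Matroids were linked to secret sharing in \cite{BD}.
In network coding they show that linear codes are insufficient \cite{DFZ1} and that non-Shannon inequalities matter \cite{DFZ2}.
Solvability of networks is undecidable \cite{Li}.
We follow this line of work and quote two facts.

\begin{fact}[\cite{BKL,DFZ2}]\label{fact:fano}
The Fano matroid $F_7$ is representable in characteristic $2$, and the non-Fano matroid $F_7^-$ is representable in every odd characteristic.
The rank function of $F_7$ violates a linear inequality that is valid on $\Lambda_q$ for all odd $q$.
The rank function of $F_7^-$ violates one that is valid on $\Lambda_q$ for all even $q$.
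The rank function of the V\'amos matroid violates the Zhang--Yeung inequality, which is valid on $\Gamma$.
\end{fact}

K\"uhne and Yashfe \cite{KY} proved that almost multilinearity is undecidable.
Building on their reduction, Yashfe \cite{Y} proved that it is undecidable whether a matroid is almost entropic.
We use the following form, in which the combined reduction is carried out.

\begin{fact}[{\cite[Section 9]{KY}, \cite[Section 7]{Y}}]\label{fact:und}
There are a finitely presented group with undecidable word problem and an algorithm that assigns to each word $w$ a finite list of matroids, with the following properties.
If $w\ne1$ in the group, some matroid in the list is almost multilinear.
If $w=1$, no matroid in the list is almost entropic.
\end{fact}

These papers allow infinite fields, which makes no difference.
Given a generator matrix, take the ring generated by its entries and the inverses of its nonzero minors.
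Reduction modulo a maximal ideal gives a matrix over a finite field with the same ranks.

\section{Conditions for Capacity Achievability}\label{sec:cond}
We first derive necessary conditions and sufficient conditions in terms of a function $f\in\cK$ on the servers.
We then construct patterns for which they meet.

\subsection{Conditions on Rank Functions}
\begin{lemma}[Closure Properties]\label{lem:clo}
The class $\cK$ is closed under positive scaling, restriction, contraction $A\mapsto f(A\cup Y)-f(Y)$, and direct sum with a positive multiple of the rank function of a uniform matroid.
If $f(H)\ge1$, it is also closed under adding an element $z$ \emph{freely on} $H$, which is defined by
\begin{equation}\label{free}
f(A+z)=\min\{f(A)+1,\ f(A\cup H)\}.
\end{equation}
\end{lemma}
\begin{proof}
Scaling and restriction are immediate.
A conditional entropy function is an average of entropy functions, and contraction of a linear code is shortening.
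A linear code over an extension of $\mathbb F_q$ is $\mathbb F_q$-linear, so Reed--Solomon codes place all uniform matroids in every $\Lambda_q$.
For $\Gamma$, closure under the principal extension \eqref{free} is proved in \cite{MC}.
For a linear code with normalization $\lambda$, which we may take to be large, extend the field and append a coordinate consisting of $\lfloor\lambda\rfloor$ generic linear functions of the coordinates in $H$.
\end{proof}

\begin{lemma}[Recognition of a Matroid]\label{lem:rec}
Let $(E,r)$ be a matroid, and let the weights $d_e>0$ be constant on each connected component.
Suppose that $g\in\cK$ satisfies $g(E)\le d(J)$ for every basis $J$, and that
$g(A+e)-g(A)\ge d_e$ whenever some hyperplane contains $A$ but not $e$.
Then $r\in\cK$.
\end{lemma}
\begin{proof}
Let $I$ be a basis of $A$, and extend it to a basis $J$ of $E$.
Adding elements one at a time gives $g(A)\ge g(I)\ge d(I)$ and $d(J)\ge g(E)\ge g(A)+d(J\setminus I)$.
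Hence $g(A)=d(I)$.
If the components $E_i$ have weights $d_i$, then $r(A)=\sum_i g(A\cap E_i)/d_i$.
This continuous operation on $g$ preserves $\Gamma$ and each $\Lambda_q$, and therefore $\cK$.
\end{proof}

\subsection{Necessary Conditions}
\begin{lemma}[Necessary Conditions]\label{lem:nec}
There are $f\in\cK$ on $[1:N]$ and numbers $d_j\ge f(\{j\})$ such that
\begin{align}
&D:=d([1:N])\le\frac{\gamma N}{S\,C_\cK},\label{n1}\\
&f(\kappa)=f([1:N])=1&&\text{whenever }|\kappa|=S,\label{n2}\\
&d(\cT)+(M-1)\,d(\kappa\setminus\cT)\ge M-1+f(\cT)&&\text{whenever }\cT\in\cP,\ \cT\subset\kappa,\ |\kappa|=S.\label{n3}
\end{align}
\end{lemma}
\begin{proof}
For a scheme of rate $R$, put
\[
d_j=H(X_j^{(1)}\mid F)/L,\qquad f(A)=H(X_A^{(1)}\mid F,W_{2:M})/L.
\]
The function $f$ is an average over $F$ of scaled entropy functions, or of scaled rank functions if the scheme is linear.
Thus $f\in\cK$.
Expected length is at least entropy, so \eqref{n1} holds with $R$ in place of $C_\cK$.
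Correctness gives \eqref{n2}.

Let $u_i=H(X_\cT^{(m)}\mid F,W_{i+1:M})/L$.
This is the expectation of a function of $Q_\cT^{(m)}$, so by \eqref{priv} it does not depend on $m$.
The same applies to $H(X_j^{(m)}\mid F)$.
For $2\le i\le M$, correctness for $W_i$ gives
\[
u_i+d(\kappa\setminus\cT)\ \ge\ \frac{H(X_\kappa^{(i)}\mid F,W_{i+1:M})}{L}
\ =\ 1+\frac{H(X_\kappa^{(i)}\mid F,W_{i:M})}{L}\ \ge\ 1+u_{i-1}.
\]
Summing over $i$, with $u_1=f(\cT)$ and $u_M\le d(\cT)$, gives \eqref{n3}.
Finally, let $R\to C_\cK$ and pass to a convergent subsequence of the bounded pairs $(f,d)$.
\end{proof}

\subsection{Sufficient Conditions}
The next lemma turns approximate information about entropies into a scheme with exact privacy and no error.

\begin{lemma}[Sufficient Conditions]\label{lem:suf}
Let $f\in\cK$ on $[1:N]$, let $k=f([1:N])$, and let $0<\tau<k$ and $\beta>0$.
Suppose that $f(\cT)\le\tau$ for all $\cT\in\cP$, and that
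\begin{equation}\label{cut}
c(A):=k-f(A)+(M-1)(\tau-f(A))^+\ \le\ \beta\,(S-|A|)\qquad\text{whenever }|A|\le S.
\end{equation}
Then $C_\cK\ge\gamma k/(S\beta)$.
\end{lemma}
\begin{proof}
Steps 1--5 treat $\cK=\Gamma$, and Step 6 treats linear schemes.

\emph{Step 1: two arrays.}
Approximate $f$ by entropy functions of rational distributions and take type classes, as in \cite{CY}.
This gives a sequence of codes $\cC$, with a parameter $\lambda\to\infty$, such that a uniform codeword has a uniform projection on every $\cC_A$ and
\[
\log|\cC_A|=\lambda f(A)+o(\lambda).
\]
The alphabets have size $2^{O(\lambda)}$.
Choose an integer $s=2^{\tau\lambda+o(\lambda)}$ with $|\cC_\cT|/s\to0$ for all $\cT\in\cP$.
Since $\tau<k$, also $s/|\cC|\to0$.

Draw $s$ independent uniform codewords, and let $\pi$ be their empirical distribution.
The expected $\ell_1$ distance of $\pi_\cT$ from the uniform distribution on $\cC_\cT$ is at most $\sqrt{|\cC_\cT|/s}$.
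The expected collision probability of $\pi_A$ is at most $1/s+1/|\cC_A|$.
By Markov's inequality, some sample satisfies all these bounds up to a factor $2^{N+2}$.
For this sample, the distances tend to $0$, and
\[
H(\pi)\le\tau\lambda+o(\lambda),\qquad H(\pi_A)\ge\lambda\min\{f(A),\tau\}-o(\lambda).
\]
Let $a$ be the array whose rows are the words of $\cC$.
Let $a'$ be the array with the same number of rows that repeats the sample cyclically.

\emph{Step 2: equal projections.}
We correct the arrays by inclusion--exclusion, in the spirit of the correction of almost $k$-wise independent distributions in \cite{AGM}.
Let $\Delta$ be the row-counting measure of $a$ minus that of $a'$.
Fix one letter in each alphabet.
Let $\Delta^I$ be the image of $\Delta$ under the map that overwrites all coordinates outside $I$ with these letters.
Define the integer-valued measure
\[
\Theta=\sum_A\ \sum_{I\subset A}(-1)^{|A\setminus I|}\Delta^I,
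\]
where $A$ runs over the sets contained in some member of $\cP$.

Let $\cT\in\cP$.
In $\Theta^\cT$, each $\Delta^I$ becomes $\Delta^{I\cap\cT}$, so the inner sum vanishes unless $A\subset\cT$.
M\"obius inversion then gives $\Theta^\cT=\Delta^\cT$.
Moreover, $\|\Theta\|_1\le3^N\max_{\cT\in\cP}\|\Delta^\cT\|_1=o(|\cC|)$.
Append the negative part of $\Theta$, as a multiset of rows, to $a$, and append the positive part to $a'$.

The arrays now have the same number $K$ of rows, and their projections on each $\cT\in\cP$ are equal as multisets.
Their row distributions are within $o(1)$ of the uniform distribution on $\cC$ and of $\pi$, respectively, so the entropies differ from those above by $o(\lambda)$.
Hence $\log K=k\lambda+o(\lambda)$, and a uniform row index $\iota$ satisfies
\begin{equation}\label{rows}
H(\iota\mid a_{\iota,A})\le\lambda(k-f(A))+o(\lambda),\qquad
H(a'_\iota\mid a'_{\iota,A})\le\lambda(\tau-f(A))^++o(\lambda).
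\end{equation}

\emph{Step 3: queries.}
Let $n$ be a multiple of $K$, and let $\Omega\subset[1:K]^n$ consist of the sequences that contain each index $n/K$ times.
For $\omega\in\Omega$, let $a(\omega)$ and $a'(\omega)$ be the corresponding sequences of rows.
Put $L=\lfloor\log|\Omega|\rfloor$.
The user draws independent uniform injections $\omega_1,\dots,\omega_M:\{0,1\}^L\to\Omega$.
Server $j$ receives one table for each message, namely
\[
w\mapsto a(\omega_m(w))_j\ \text{ for message }m,\qquad w\mapsto a'(\omega_i(w))_j\ \text{ for message }i\ne m.
\]
For each $\cT\in\cP$, some permutation of the row indices carries the $\cT$-columns of $a$ to those of $a'$.
This permutation also permutes $\Omega$.
Therefore the $M$ tables seen by $\cT$ are independent and have one common distribution, whatever $m$ is.

\emph{Step 4: responses.}
Server $j$ looks up the $M$ stored messages in its tables and obtains a tuple $y_j$.
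Call $\bigl(\omega_m(W_m),(a'(\omega_i(W_i)))_{i\ne m}\bigr)\in\Omega\times a'(\Omega)^{M-1}$ the \emph{state}.
By \eqref{rows} and the standard bound on conditional type classes, at most $2^{n(\lambda c(A)+o(\lambda))}$ states have a given value of $y_A$.
Here and below, the $o(\lambda)$ terms do not depend on $n$.

As in random binning \cite{SW}, server $j$ returns $h_j(y_j)$, where $h_j$ is a public function with $b=\lceil\beta\lambda n\rceil$ output bits.
Choose these functions uniformly and independently.
Fix $m$, a set $\kappa$ of $S$ servers and their outputs, and let $\xi$ count the states that produce these outputs.

Expand $\mathbb E\,\xi^t$ as a sum over sequences of $t$ states, and sum over the states in order.
For the next state, let $A\subset\kappa$ be the set of servers at which its tuple has already occurred.
There are at most $t^S2^{n(\lambda c(A)+o(\lambda))}$ such states.
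Each produces the required outputs with conditional probability $2^{-b(S-|A|)}$.
By \eqref{cut},
\[
\mathbb E\,\xi^t\le\xi_0^{\,t},\qquad \xi_0=2^St^S2^{n\cdot o(\lambda)}.
\]
Thus $\Pr\{\xi>2\xi_0\}\le2^{-t}$.
Take $t=Sb+N+M$.
By the union bound, we can fix the functions $h_j$ so that $\xi\le2\xi_0$ for every $m$, every $\kappa$ and all outputs.
Any $S$ responses then leave a list of at most $2\xi_0$ candidates for $W_m$.

\emph{Step 5: resolving the list.}
For every possible database, the user computes a hint consisting of the position of $W_m$ in the list of each $\kappa$.
Regard the hint as an element of a field of size $2^\eta>N$, where $\eta=n\cdot o(\lambda)+O(\log(\lambda n))$.
The user shares it by Shamir's scheme \cite{Shamir} with threshold $S$, using fresh randomness for every database.
Server $j$ receives the table of its shares as part of the query, and also returns the entry for the actual database.

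Since $|\cT|<S$, the shares seen by $\cT\in\cP$ are uniform and independent of the other tables, so \eqref{priv} holds.
Any $S$ responses determine the list and the hint, so \eqref{corr} holds.
The rate is $\gamma L/(S(b+\eta))$.
Letting $n\to\infty$ and then $\lambda\to\infty$ gives $\gamma k/(S\beta)$.

\emph{Step 6: linear schemes.}
Let $f\in\Lambda_\cQ$.
Take linear codes with $\dim\cC_A=\lambda f(A)+o(\lambda)$ and $\lambda\to\infty$, each over a sufficiently large extension $\mathbb F$ of some $\mathbb F_q$ with $q\in\cQ$.
Choose $s=\tau\lambda+o(\lambda)$ with $s\ge\dim\cC_\cT$ for all $\cT\in\cP$.
A generic subcode $\cC'$ of dimension $s$ satisfies $\dim\cC'_A=\min\{\dim\cC_A,s\}$ for every $A$.
In particular, $\cC'_\cT=\cC_\cT$.

The messages have dimension $\dim\cC$.
The user encodes $W_m$ by a uniform isomorphism onto $\cC$, and every other message by an independent uniform surjection onto $\cC'$.
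Server $j$ receives the $j$-th coordinates of these maps.
Each $\cT\in\cP$ sees $M$ independent uniform surjections onto $\cC_\cT$, which is private.

The states form the space $\cC\times(\cC')^{M-1}$, and those with $y_A=0$ form a subspace of dimension $\lambda c(A)+o(\lambda)$.
Let each $h_j$ be a uniform linear map to $\mathbb F^b$, where $b=\lceil\beta\lambda\rceil$.
The expected number of states with zero output on $\kappa$ is at most
\[
\sum_{A\subset\kappa}|\mathbb F|^{\lambda c(A)+o(\lambda)-b(S-|A|)}\le2^S|\mathbb F|^{o(\lambda)}.
\]
So the maps $h_j$ can be fixed such that, for every $m$, any $S$ responses determine $W_m$ up to a subspace of dimension $o(\lambda)$.
A hint of $o(\lambda)$ linear functions of $W_m$ removes all these ambiguities.
The user writes the hint as a matrix acting on the whole database and shares its entries by Shamir's scheme.
Each server also returns the product of its share with the database.
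The resulting scheme is linear, private and correct, and its rate tends to $\gamma k/(S\beta)$.
\end{proof}

\subsection{Conditions for Any Number of Messages}
\begin{theorem}[Any Number of Messages]\label{thm:all}
Given $M\ge2$ and a matroid $(E_0,r_0)$, one can compute an integer $k\ge2$, an even number $\mu>0$, and a collusion pattern on $S+\mu$ servers with $S=M(k-1)+1$, such that the following holds.
For both robust and Byzantine PIR, and for every $\cK$,
\[
C_\cK\le\frac{\gamma k}{S},\qquad\text{with equality if and only if }r_0\in\cK.
\]
\end{theorem}
\begin{proof}
\emph{Construction.}
For each $e\in E_0$, add a coloop $e'$ and then add $e''$ freely on $\{e,e'\}$.
Let $(E,r)$ be the restriction to the new elements, and put $k=r(E)$.
Contracting all the elements $e'$ recovers $r_0$.
By Lemma \ref{lem:clo}, $r\in\cK$ if and only if $r_0\in\cK$.
Modulo $E_0$, the pairs $\{e',e''\}$ are independent parallel classes, so
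\begin{equation}\label{half}
|A|\le2r(A)\qquad\text{for all }A\subset E.
\end{equation}

For every hyperplane $H$ of $(E,r)$, add a set $P_H$ of $M(k-1)-|H|$ elements freely on $H$.
This number is nonnegative by \eqref{half}.
Let $n_0$ be the number of elements so far.
Add $\nu=k(n_0+1)$ elements freely on $E$, and replace each of them by a \emph{class} of $M$ parallel copies.
If $N-S$ would be odd, add one more element freely on $E$.

The servers are the elements of the resulting matroid.
Its rank function $\hat r$ lies in $\cK$ whenever $r$ does.
The colluding sets are the sets $\cT_H=H\cup P_H$ and all unions of $k-1$ classes.
Each of them has $S-1$ elements and rank $k-1$.

\emph{Upper bound.}
Take $f$ and $d$ from Lemma \ref{lem:nec}.
Let $\cT$ be one of these colluding sets and let $j\notin\cT$.
By \eqref{n2}, $f(\cT)\ge1-d_j$, so \eqref{n3} gives
\begin{equation}\label{corner}
d(\cT)+Md_j\ge M.
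\end{equation}
Let $x$ be the average of $d_j$ over the servers in the classes, and let $N_0\le n_0+1$ be the number of other servers.
Average \eqref{corner} over the unions of $k-1$ classes.
Taking $j$ uniformly from the remaining classes gives $x\ge1/k$.
Taking a fixed $j$ outside the classes gives $d_j\ge1-(k-1)x$.
Therefore
\begin{equation}\label{total}
D\ \ge\ M\nu x+N_0\bigl(1-(k-1)x\bigr)\ =\ \frac Nk+\bigl(M\nu-(k-1)N_0\bigr)\Bigl(x-\frac1k\Bigr)\ \ge\ \frac Nk.
\end{equation}
With \eqref{n1}, this proves the bound.

\emph{Necessity.}
If $C_\cK=\gamma k/S$, then \eqref{total} is an equality.
Since $M\nu>(k-1)N_0$, we have $x=1/k$, and $d_j=1/k$ for every server outside the classes.
For $e\in E\setminus H$, apply \eqref{n2} and \eqref{n3} to $\kappa=\cT_H+e$.
They give $f(\cT_H+e)=1$ and $f(\cT_H)\le1-1/k$.
By submodularity, $f(A+e)-f(A)\ge1/k$ for all $A\subset H$.
Also $f(E)\le1$.
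Lemma \ref{lem:rec} gives $r\in\cK$.

\emph{Sufficiency.}
We claim that
\begin{equation}\label{dense}
\hat r(A)\le k-1\quad\Longrightarrow\quad|A|\le M\hat r(A).
\end{equation}
Let $u$ be the number of classes that meet $A$, where the extra element, if present, counts as a class.
Iterating \eqref{free} shows that, if $\hat r(A)<k$, there is a family $\mathcal H$ of hyperplanes with
\[
\hat r(A)=r\Bigl((A\cap E)\cup\bigcup_{H\in\mathcal H}H\Bigr)+\sum_{H\notin\mathcal H}|A\cap P_H|+u.
\]
Two distinct hyperplanes span $E$, so $|\mathcal H|\le1$.
If $\mathcal H=\{H\}$, then $\hat r(A)=k-1$ and $A\subset\cT_H$, which gives \eqref{dense}.
If $\mathcal H$ is empty, \eqref{dense} follows from \eqref{half}.

Now apply Lemma \ref{lem:suf} to $\hat r$ with $\tau=k-1$ and $\beta=1$.
If $\hat r(A)=k$, then $c(A)=0$.
Otherwise $c(A)=S-M\hat r(A)\le S-|A|$ by \eqref{dense}.
Thus \eqref{cut} holds, and $C_\cK\ge\gamma k/S$.
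\end{proof}

\subsection{Conditions for a Fixed Number of Failures}
Theorem \ref{thm:all} uses many failures because cocircuits can be large.
To fix $\mu$, we split each cocircuit into a chain of triples, much as a long linear equation is split into equations with three terms.

Let $(E,r)$ be a matroid without loops in which every element has at least two other elements parallel to it.
Then every cocircuit has at least three elements.
Let $\nu\ge3$ be the number of bases, and put $p=3|E|$.

For each basis $J$ and each $e\in J$, we form a \emph{chain}.
Let $\Phi$ be the cocircuit with $\Phi\cap J=\{e\}$.
Let $c_0,\dots,c_{p+1}$ run cyclically through $\Phi-e$, and put $c_{p+2}=e$.
Introduce new elements $s_1,\dots,s_p$, and put $s_0=c_0$ and $s_{p+1}=e$.
The \emph{triples} of the chain are
\[
\{s_{i-1},c_i,s_i\},\qquad i\in[1:p+1].
\]
Let $Y$ be the set of new elements of all chains, let $V=E\cup Y$, and let $G$ be the number of triples.
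Put
\begin{equation}\label{par}
k_1=r(E)+|Y|,\qquad \rho=\frac{1-1/\nu}{p+1}.
\end{equation}
There are $\nu r(E)$ chains, so $\rho G=(\nu-1)r(E)=G-k_1$.

For a function $f$ on a ground set $X$, write $\varphi_f(Z)=f(X)-f(X\setminus Z)$.
For the rank function of a linear code, this is $\dim\cC^Z$.
Submodularity gives
\begin{equation}\label{super}
\varphi_f(Z\cup Z')\ge\varphi_f(Z)+\varphi_f(Z')-\varphi_f(Z\cap Z'),\qquad
\varphi_f(Z+j)\le\varphi_f(Z)+f(\{j\}).
\end{equation}

\begin{lemma}[Realization of the Triples]\label{lem:tri}
Suppose that $r\in\cK=\Lambda_\cQ$, or that $\cK=\Gamma$ and every connected component of $(E,r)$ is almost multilinear.
Then there is $f_0\in\cK$ on $V$ such that
\begin{enumerate}
\item[(i)] $f_0(V)=k_1$, and $f_0(\{j\})\le1$ for all $j$;
\item[(ii)] $\varphi_{f_0}$ is $0$ on every pair of elements and $1$ on every triple of a chain;
\item[(iii)] $|A|\le2f_0(A)$ for all $A\subset V$.
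\end{enumerate}
\end{lemma}
\begin{proof}
Each chain involves only one component, and $\Gamma$ is closed under direct sums.
For (i) and (ii) it therefore suffices to treat any collection of chains on a matroid with $r\in\Lambda_\cQ$.
Take linear codes over sufficiently large extension fields with $\dim\cC_A=\lambda r(A)+o(\lambda)$.
Let $\mathcal V=(\bigoplus_{a\in E}\cC_{\{a\}})/\cC$.
Coordinate $a\in E$ has the natural \emph{check map} $\cC_{\{a\}}\to\mathcal V$.

For a chain on $\Phi$, the subcode $\cC^\Phi$ has dimension $\lambda+o(\lambda)$.
For $a\in\Phi$, let $v_a:\cC^\Phi\to\mathcal V$ send $x$ to the class of its coordinate $x_a$.
Then $\sum_{a\in\Phi}v_a=0$.
Call scalars $\alpha_0,\dots,\alpha_{p+2}$ \emph{admissible} if $\sum_{i:c_i=a}\alpha_i=\alpha_{p+2}$ for every $a\in\Phi$.
Admissible scalars form a vector space and satisfy $\sum_i\alpha_iv_{c_i}=0$.

For $1\le i\le p$, give $s_i$ the alphabet $\cC^\Phi$ and the check map $\sum_{l\le i}\alpha_lv_{c_l}$.
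Let $\hat\cC$ be the code on $V$ that is the kernel of the sum of all check maps.
Its dimension is $k_1\lambda+o(\lambda)$, and its alphabets have dimension $\lambda+o(\lambda)$.
For every $x\in\cC^\Phi$, the word $(x,\alpha_ix_{c_i},-x)$ on $(s_{i-1},c_i,s_i)$ belongs to $\hat\cC$.
At the two ends of the chain, the corresponding words are $(\alpha_0x_{c_0},\alpha_1x_{c_1},-x)$ and $(x,\alpha_{p+1}x_{c_{p+1}},\alpha_{p+2}x_e)$.
So each triple supports a subcode of dimension at least $\lambda-o(\lambda)$.

We show that, for generic admissible scalars, each pair supports a subcode of dimension $o(\lambda)$.
Rank is largest at generic parameters, so one suitable choice of scalars for each pair suffices.
A subset of $E$ that contains no cocircuit supports a subcode of $\cC$ of dimension $o(\lambda)$.
This applies to all pairs in $E$ and to all sets $\Phi-a$.
Hence two maps have a joint kernel of dimension $o(\lambda)$ if each is a check map of an element of $E$ or a map $\pm v_a$, and the two elements concerned are different.

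Cut the index range $[0:p+2]$ of a chain after one or two indices in $[1:p]$.
The first and the last segment each involve at least two different elements $c_i$.
Since $p=3|E|$, some segment contains $|\Phi|-1$ consecutive indices not exceeding $p+1$.
These indices cover $\Phi-e$, so the scalars in the other segments can be prescribed arbitrarily.

With one cut, the check map of $s_i$ can thus be made equal to $\pm v_a$ for at least two different choices of $a$.
This handles all pairs except two new elements of the same chain.
For such a pair, use two cuts.
The three segment sums add up to zero, so the two check maps are equivalent, by an invertible change of variables, to any two of these sums.
The two sums that can be prescribed can be made equal to $v_a$ and $v_{a'}$ with $a\ne a'$.
This proves the assertion about pairs.

Let $f_0$ be a limit point of the functions $A\mapsto\lambda^{-1}\dim\hat\cC_A$.
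Then (i) and (ii) hold, where the upper bound for triples follows from \eqref{super}.

By (ii) and submodularity, an element of a triple adds $1$ to the value of $f_0$ on any set disjoint from that triple.
Every $a\in E$ lies in a triple that meets $E$ only in $a$, as one sees from the chain of an element parallel to $a$.
Hence $f_0(A)=|A|$ for $A\subset E$.
Adding the new elements in increasing order, and using the triple $\{s_i,c_{i+1},s_{i+1}\}$ for $s_i$, gives $f_0(A)=|A|$ for $A\subset Y$.
These two facts imply (iii).
\end{proof}

\begin{theorem}[Fixed Number of Failures]\label{thm:two}
Let $M=2$, and fix $\mu\ge2$.
Given a matroid $\cM=(E,r)$, one can compute a number $S$, a collusion pattern on $S+\mu$ servers, and a rational number $k$, such that the following holds for robust PIR and, if $\mu$ is even, for Byzantine PIR.
\begin{enumerate}
\item[(a)] $C_\cK\le\gamma k/S$, and equality implies $r\in\cK$.
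\item[(b)] If $r\in\Lambda_\cQ$, then $C_{\Lambda_\cQ}=\gamma k/S$.
\item[(c)] If every connected component of $\cM$ is almost multilinear, then $C_\Gamma=\gamma k/S$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.}
Delete the loops and replace each remaining element by three parallel copies.
This affects none of the conditions on $\cM$.
Form the triples as above, and take a set $O$ of $\mu-2$ further elements.

Assign each element of $V$ to one triple that contains it, and assign the elements of $O$ to any triple.
For each triple $t$, add a block $P_t$ of new elements, so that $P_t$ and the elements assigned to $t$ form a \emph{group} of exactly $n$ elements.
These $N=Gn$ elements are the servers, and $S=N-\mu$.
The colluding sets are the complements of the sets
\[
Z_t=t\cup O\cup P_t.
\]
Note that $Z_t$ contains the group of $t$.
Define
\[
y=\frac{S+1-2k_1}{2G-1},\qquad k=k_1+Gy,\qquad\delta=1+y.
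\]
Since $\rho G=G-k_1$, these numbers satisfy
\begin{equation}\label{kid}
S=2k-\delta,\qquad(2G-1)k=G(S+\rho).
\end{equation}
As $n\to\infty$, we have $y/n\to G/(2G-1)\in(1/2,1)$ and $|P_t|/n\to1$.
Fix $n>2\mu$ such that
\begin{equation}\label{large}
n/2\le y\le|P_t|-2\qquad\text{for all }t.
\end{equation}

\emph{Upper bound.}
Take $f$ and $d$ from Lemma \ref{lem:nec}, and write $\varphi=\varphi_f$.
By \eqref{n2}, $\varphi$ vanishes on sets of at most $\mu$ servers.
Let $a_t$ be the average of the $\mu$ largest values $d_j$ with $j\in Z_t$.
Apply \eqref{n3} with $\kappa$ equal to the complement of these $\mu$ servers.
This gives
\begin{equation}\label{u1}
D-\mu a_t\ge2-\varphi(Z_t).
\end{equation}
The set $t\cup O$ has $\mu+1$ elements, so \eqref{super} gives
\begin{equation}\label{u2}
\varphi(t\cup O)\le\min_{j\in t\cup O}d_j\le a_t.
\end{equation}

Choose a basis $J$, and mark one triple in every chain that belongs to another basis.
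Starting from $(E\setminus J)\cup O$, add all the sets $Z_t$ in the following order.
First go forward along each chain of $J$, after which all of $E$ is present.
In every other chain, go forward and backward from the two ends, and add the marked triple last.

Each unmarked triple brings a new element.
Its set $Z_t$ therefore meets the current set in at most $\mu$ servers.
For a marked triple, the intersection is $t\cup O$.
By \eqref{super}, $\sum_t\varphi(Z_t)\le1+\sum_{t\text{ marked}}\varphi(t\cup O)$.
If $J$ and the marks are chosen uniformly, each triple is marked with probability $\rho$.
Hence
\begin{equation}\label{u3}
\sum_t\varphi(Z_t)\le1+\rho\sum_t\varphi(t\cup O).
\end{equation}

Finally, $a_t$ is at least the average of $d_j$ over the group of $t$, so $\sum_ta_t\ge GD/N$.
Summing \eqref{u1} and using \eqref{u2} and \eqref{u3}, we get
\[
G(D-2)+1\ \ge\ (\mu-\rho)\sum_ta_t\ \ge\ (\mu-\rho)\frac{GD}{N}.
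\]
By \eqref{kid}, this says that $D\ge N/k$.
With \eqref{n1}, it proves the bound in (a).

\emph{Necessity.}
Suppose that $C_\cK=\gamma k/S$.
Then $D=N/k$, and since $\rho>0$, all of \eqref{u2} and \eqref{u3} are equalities.
Equality in \eqref{u2} forces $a_t=\max_{j\in Z_t}d_j$, and so
\[
\varphi(t\cup O)=a_t=d_j\qquad\text{for all }j\in t.
\]
Thus $d$ is constant along each chain, hence on each cocircuit, and hence on each component of $\cM$.
If $a_t=0$, then $\varphi(Z_t)\le d(Z_t)=0$, and \eqref{u1} gives $D\ge2$.
This is impossible, because $N=2k-\delta+\mu<2k$ by \eqref{large}.
So the weights $d_e$ are positive, and $d(J)$ is the same for all bases $J$.

For $Z\subset V$, put $\psi(Z)=\varphi(Z\cup O)$.
Adding all the sets $Z_t$ to $V\cup O$ gives $1\ge\psi(V)+\sum_t(\varphi(Z_t)-a_t)$.
By equality in \eqref{u3},
\begin{equation}\label{psiV}
\psi(V)\le(1-\rho)\sum_ta_t=(1-\rho)(p+1)\nu\,d(J)=(p\nu+1)\,d(J)=d(Y)+d(J).
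\end{equation}
By \eqref{super}, adding an element $j$ raises $\psi$ by at most $d_j$.
It raises $\psi$ by exactly $d_j$ if the other two elements of a triple through $j$ are already present.
Therefore $\psi(V)=\psi(E)+d(Y)$, and \eqref{psiV} gives $\psi(E)\le d(J)$.

Now let $\Phi$ be a cocircuit, let $e\in\Phi$, and let $\Phi-e\subset Z\subset E-e$.
A basis of $E\setminus\Phi$ together with $e$ is a basis of $\cM$, so some chain on $\Phi$ ends in $e$.
Adding its elements $s_1,\dots,s_p,e$ to $Z$ raises $\psi$ by $(p+1)d_e$.
Removing $s_1,\dots,s_p$ again lowers it by at most $pd_e$.
Hence $\psi(Z+e)\ge\psi(Z)+d_e$.

The function $g(A)=\psi(E)-\psi(E\setminus A)$ on $E$ is obtained from $f$ by contracting the servers outside $E\cup O$ and restricting to $E$.
So $g\in\cK$, and we have just verified the hypotheses of Lemma \ref{lem:rec}.
Therefore $r\in\cK$.

\emph{Sufficiency.}
Under the hypothesis of (b) or (c), take $f_0$ from Lemma \ref{lem:tri}.
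Put $x_t=y/(|P_t|-2)$, which lies in $(1/2,1]$ by \eqref{large}.
Let $f_1$ be the direct sum of $f_0$ and the functions $A\mapsto x_t\min\{|A|,|P_t|-2\}$ on the blocks $P_t$.
It is defined on the $S+2$ servers outside $O$, its total value is $k$, and
\[
\varphi_{f_1}(Z)=\varphi_{f_0}(Z\cap V)+\sum_tx_t\bigl(|Z\cap P_t|-2\bigr)^+.
\]
We claim that
\begin{equation}\label{cut2}
\varphi_{f_1}(Z)+(\varphi_{f_1}(Z)-\delta)^+\le|Z|-2\qquad\text{whenever }|Z|\ge2.
\end{equation}

The bound $\varphi_{f_1}(Z)\le|Z|-2$ holds because $\varphi_{f_1}$ vanishes on pairs and $f_1(\{j\})\le1$.
The quantity $|Z|-2\varphi_{f_1}(Z)$ is a sum of contributions from $V$ and from the blocks.
The contribution of $V$ is smallest when $V\subset Z$, by Lemma \ref{lem:tri}(iii).
The contribution of $P_t$ is smallest when $P_t\subset Z$, because $x_t>1/2$ and $|P_t|\le2y$.
Thus $|Z|-2\varphi_{f_1}(Z)\ge S+2-2k=2-\delta$, which proves \eqref{cut2}.

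Add the elements of $O$ freely on the whole ground set, and call the result $f_2$.
Then $f_2\in\cK$ by Lemma \ref{lem:clo}, and $f_2(\bar Z_t)=k-\delta$.
We apply Lemma \ref{lem:suf} with $\tau=k-\delta\ge1$ and $\beta=1$.
Let $|A|\le S$, and put $u=|A\cap O|$ and $Z=\bar A\setminus O$.
Then
\[
S-|A|=|Z|-2-u,\qquad k-f_2(A)=(\varphi_{f_1}(Z)-u)^+.
\]
If $f_2(A)=k$, then $c(A)=0$.
Otherwise \eqref{cut2} gives
\[
c(A)\le\varphi_{f_1}(Z)-u+(\varphi_{f_1}(Z)-\delta)^+\le S-|A|.
\]
So \eqref{cut} holds, which proves (b) and (c).
\end{proof}

\subsection{Summary}
Table \ref{tab} lists the conditions on the matroid under which the bound $\gamma k/S$ is met.
\begin{table}[ht]
\centering
\caption{Conditions for Meeting the Bound}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}\hline
Setting & Schemes & Necessary & Sufficient\\\hline
$M\ge2$, & linear & almost multilinear & almost multilinear\\
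$\mu$ depends on the matroid & all & almost entropic & almost entropic\\\hline
$M=2$, & linear & almost multilinear & almost multilinear\\
any fixed $\mu\ge2$ & all & almost entropic & almost multilinear components\\\hline
\end{tabular}
\end{table}

\section{Confirmation}\label{sec:conf}
This section checks Lemmas \ref{lem:nec} and \ref{lem:suf} on a small instance and then applies the two theorems.

\subsection{Seven Servers with One Byzantine Server}
Let $M=2$, $B=1$ and $N=7$, so that $S=5$.
Identify the servers with the points of the Fano plane, and let the complement of each line collude.
The rank function of the binary $[7,4,3]$ Hamming code satisfies Lemma \ref{lem:suf} with $k=4$, $\tau=3$ and $\beta=7/5$.
Indeed, for $|A|=0,\dots,5$, the values $c(A)$ are at most $7,5,3,1,1,0$.
Hence $C_\Gamma\ge20/49$.

Conversely, take the three sides of a triangle and then a line through the remaining point.
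Each of these lines meets the union of the earlier ones in at most two points.
By \eqref{super}, their values of $\varphi_f$ sum to at most $1$.
Averaging over the automorphisms of the plane shows that the mean of $\varphi_f$ over all lines is at most $1/4$.
Averaging \eqref{n3} over the $21$ sets $\kappa$ gives $5D/7\ge2-1/4$.
Therefore $C_\Gamma=20/49$.

\subsection{Fano, Non-Fano and V\'amos Matroids}
The two corollaries hold for both robust and Byzantine PIR, in each of the following settings:
\begin{enumerate}
\item[(I)] $M\ge2$ is fixed, and the number of failures is part of the instance;
\item[(II)] $M=2$, and the number $U\ge2$ of unresponsive servers, or $B\ge1$ of Byzantine servers, is fixed.
\end{enumerate}

\begin{corollary}[Limits of Linear Schemes]\label{cor:lin}
In each of the settings (I) and (II), there are instances of the following three kinds.
\begin{enumerate}
\item Linear schemes over $\mathbb F_q$ approach the capacity if and only if $q$ is even.
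\item Linear schemes over $\mathbb F_q$ approach the capacity if and only if $q$ is odd.
\item $C_\Lambda<C_\Gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:all} or \ref{thm:two} to $F_7$, $F_7^-$ and $F_7\oplus F_7^-$, and use Fact \ref{fact:fano}.
The direct sum has linearly representable components, so it is almost entropic and $C_\Gamma$ meets the bound in both theorems.
It is not in $\Lambda$, because an approximating sequence would contain a subsequence in which $q$ has constant parity.
\end{proof}

For the V\'amos matroid, the same theorems show that even $C_\Gamma$ is strictly below $\gamma k/S$.

\subsection{Matroids from the Word Problem}
\begin{corollary}[Undecidability]\label{cor:und}
In each of the settings (I) and (II), no algorithm decides, given an instance and a rational number $R$, whether $C_\Gamma\ge R$.
The same holds for $C_\Lambda$.
\end{corollary}
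\begin{proof}
Given a word $w$, compute the list in Fact \ref{fact:und}.
For each matroid in the list, compute the instance of Theorem \ref{thm:all} or \ref{thm:two}, and put $R=\gamma k/S$.
If $w\ne1$, then $C_\Lambda=C_\Gamma=R$ for one of these instances.
If $w=1$, then $C_\Lambda\le C_\Gamma<R$ for all of them.
Either decision procedure would therefore solve the word problem.
\end{proof}

\section{Conclusion}\label{sec:concl}
We related the zero-error capacity of robust and Byzantine PIR under arbitrary collusion patterns to approximate representations of matroids.
Threshold failures with threshold collusion, and arbitrary collusion without failures, both have computable capacities that linear schemes achieve.
Both properties are lost when threshold failures are combined with arbitrary collusion.
This happens for every number of messages, and for two messages one Byzantine server is enough.

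Our instances have many servers, and the nonlinear schemes have very long queries.
The results leave two cases open: robust PIR with exactly one unresponsive server, and three or more messages with a fixed number of failures.

\end{document}
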